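# A SHORT PROOF OF GLOBAL CONVERGENCE FOR SPACE-ALTERNATING GENERALIZED EM IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Space-alternating generalized EM (SAGE) algorithms reconstruct a nonnegative image from Poisson data by changing one pixel at a time. Fessler and Hero proved that they converge to the maximizer of a strictly concave penalized likelihood, given a curvature bound on the penalty and positive hidden-data shifts. We give a short proof based on two observations. First, a SAGE step never passes the maximum of the objective along its coordinate. Second, late steps of this kind cannot enter a small cap around a limit point from outside. The proof applies when the objective is continuously differentiable and strictly concave, with a bounded level set. It uses no minorization inequality, step-length estimate, continuity of surrogates, or curvature bound. It allows any order that visits every pixel infinitely often, and it covers zero shifts if the initial image is positive. An appendix uses the same caps to recover the abstract block form of the result, under the usual hypotheses on the surrogates.*

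## I. INTRODUCTION

Emission tomography and other photon-limited imaging methods lead to the problem of maximizing a penalized Poisson likelihood over nonnegative images. The classical EM algorithm [3, 4] is slow on such problems, and a roughness penalty couples the equations of its M-step. The SAGE algorithms of Fessler and Hero [1, 2] address both difficulties by updating single pixels with less informative hidden data. Their convergence theorem [1, Theorem 1] states that the iterates approach the maximizer of a strictly concave objective, even if that maximizer has zero pixels. It assumes that the penalty has positive curvature in each coordinate and that certain design parameters, which we call *shifts*, are positive.

Existing proofs of such results are mainly of three kinds: 1) *counting* arguments, 2) *sweep* arguments, and 3) *quantitative* arguments.

The proof in [1] is a counting argument, following Lange and Carson [4] and De Pierro [5]. It uses curvature to show that the steps tend to zero, and then shows that each face of the orthant holds at most one limit point. Ostrowski's theorem on connected limit sets [6] leaves a single limit, whose optimality is checked last.

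Sweep arguments are the shortest route we know in the literature. They show that all the iterates of one pass through the coordinates approach the same point along a subsequence, and then take limits in each M-step. Jacobson and Fessler [7] treat iteration-dependent surrogates in this way, and also repair an error in one of the earlier SAGE analyses. Razaviyayn, Hong and Luo [8, Theorem 2] replace curvature by uniqueness of the surrogate's optimizer. These arguments need surrogates that are regular up to the boundary, which fails when a shift is zero. Chrétien, Hero and Perdry [9] obtain conditions of Karush-Kuhn-Tucker type at boundary limit points of related methods.

Quantitative arguments give rates or finite path length under further hypotheses, such as Lipschitz gradients or a Łojasiewicz inequality [10, 11]. For the unpenalized simultaneous EM iteration, Zhao [12] has a very short proof based on a decreasing Kullback-Leibler distance.

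Our proof uses the *direction* of each step and makes no estimate of its length. Several of its ingredients are old. Steps that preserve the sign of a partial derivative, and orders that merely visit each coordinate infinitely often, are familiar from relaxation methods [13–15]. That the caps of a strictly convex body shrink to a point is standard convex geometry. The treatment of a zero pixel in Lemma 3 adapts the argument of [4]. Our contribution is the backward induction on caps in Lemma 2, which we have not seen elsewhere, and its application to SAGE through Lemma 1.

Section II defines the algorithms, and Section III contains the whole proof. Section IV compares it with the earlier ones. The Appendix treats general index sets and surrogates.

## II. THE SAGE METHOD

### A. Problem

Let $y_n\ge0$ be the measured counts and $r_n\ge0$ the background rates. Let $a_{nk}\ge0$ be the system coefficients, with column sums $a_{\cdot k}>0$. For an image $\lambda\in[0,\infty)^p$, put

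$$\bar y_n(\lambda)=\sum_k a_{nk}\lambda_k+r_n,\qquad \Phi(\lambda)=\sum_n\big(y_n\log\bar y_n(\lambda)-\bar y_n(\lambda)\big)-P(\lambda),$$

where $0\log0=0$ and the penalty $P$ is continuously differentiable on the orthant. The objective $\Phi$ is finite on the convex set

$$D=\{\lambda\ge0:\ \bar y_n(\lambda)>0\text{ whenever }y_n>0\},$$

which is the whole orthant if every $r_n$ is positive. On $D$ its partial derivatives are continuous, and $\partial_k\Phi=e_k-c_k$, where

$$e_k(\lambda)=\sum_{n:\,y_n>0}\frac{a_{nk}y_n}{\bar y_n(\lambda)}\ge0,\qquad c_k(\lambda)=a_{\cdot k}+\partial_kP(\lambda).$$

### B. Algorithm

Start from $\lambda^0\in D$. Iteration $i$ selects a pixel $k$ and a shift $z^i\ge0$. It leaves the other pixels $\lambda^i_{-k}$ unchanged, and takes for $\lambda_k^{i+1}$ a maximizer over $t\ge0$ of

$$(\lambda_k^i+z^i)\,e_k(\lambda^i)\log(t+z^i)-a_{\cdot k}t-P(t,\lambda^i_{-k}).\tag{1}$$

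The algorithms PML-SAGE-4, PML-SAGE-5 and PML-SAGE-6 of [1] use, respectively,

$$z^i=0,\qquad z^i=\min_{n:\,a_{nk}>0}\frac{r_n}{a_{nk}},\qquad z^i=\min_{n:\,a_{nk}>0}\frac{\bar y_n(\lambda^i)}{a_{nk}}-\lambda_k^i.\tag{2}$$

We denote the shifted value of the selected pixel before and after the step by

$$u_i=\lambda_k^i+z^i,\qquad v_i=\lambda_k^{i+1}+z^i.$$

## III. CONVERGENCE

### A. Hypotheses

As in [1], we make two assumptions about the objective.

**Assumption 1:** $\Phi$ is strictly concave on $D$. Thus, for distinct $\lambda,\mu\in D$,

$$\Phi(\lambda)<\Phi(\mu)+\nabla\Phi(\mu)\cdot(\lambda-\mu).\tag{3}$$

**Assumption 2:** The level set $\mathcal S=\{\lambda\ge0:\Phi(\lambda)\ge\Phi(\lambda^0)\}$ is bounded.

Since $\Phi$ is continuous as a map into $[-\infty,\infty)$, the set $\mathcal S$ is a compact subset of $D$. Remark 1 below shows that Assumption 2 costs no generality. We ask three things of the iteration.

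**Condition 1:** Every pixel is selected infinitely often.

**Condition 2:** For the pixel $k$ selected at iteration $i$, we have $a_{nk}u_i\le\bar y_n(\lambda^i)$ whenever $y_n>0$.

**Condition 3:** $u_i>0$ and $v_i>0$ for every $i$.

The lemmas use the M-step only through the first-order condition for (1):

$$\frac{u_i}{v_i}\,e_k(\lambda^i)\le c_k(\lambda^{i+1}),\qquad\text{with equality if }\lambda_k^{i+1}>0.\tag{4}$$

### B. Proof

**Lemma 1:** *The iterates stay in $D$, and no step overshoots: for the pixel $k$ selected at iteration $i$,*

$$(\lambda_k^{i+1}-\lambda_k^i)\,\partial_k\Phi(\lambda^{i+1})\ge0.\tag{5}$$

*Proof:* Suppose $\lambda^i\in D$. For $y_n>0$, put $b_n=\bar y_n(\lambda^i)-a_{nk}u_i$. The numbers $a_{nk}$ and $b_n$ are nonnegative and not both zero. Hence $\bar y_n(\lambda^{i+1})=a_{nk}v_i+b_n>0$, so $\lambda^{i+1}\in D$. The function

$$H(w)=\sum_{n:\,y_n>0}y_n\,\frac{a_{nk}w}{a_{nk}w+b_n}$$

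is nondecreasing for $w>0$, and satisfies $H(u_i)=u_ie_k(\lambda^i)$ and $H(v_i)=v_ie_k(\lambda^{i+1})$. So (4) can be written as

$$v_i\,\partial_k\Phi(\lambda^{i+1})\le H(v_i)-H(u_i),\qquad\text{with equality if }\lambda_k^{i+1}>0.$$

If the pixel decreases, the right side is nonpositive. If it increases, the right side is nonnegative and equality holds. □

**Lemma 2:** *The sequence $\{\lambda^i\}$ converges to a point of $\mathcal S$.*

*Proof:* By (3) and (5),

$$\Phi(\lambda^{i+1})-\Phi(\lambda^i)\ge\nabla\Phi(\lambda^{i+1})\cdot(\lambda^{i+1}-\lambda^i)\ge0.$$

So the iterates lie in $\mathcal S$ and have a limit point $\lambda^\star$, and $\Phi(\lambda^i)$ increases to $\Phi(\lambda^\star)$. Put $g=\nabla\Phi(\lambda^\star)$, and for $\varepsilon>0$ define the *cap*

$$C_\varepsilon=\{\lambda\in\mathcal S:\ \Phi(\lambda)\ge\Phi(\lambda^\star)-\varepsilon,\ \ g\cdot(\lambda-\lambda^\star)\le\varepsilon\}.\tag{6}$$

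The caps are compact and nested, and by (3) their only common point is $\lambda^\star$. Hence every neighborhood of $\lambda^\star$ contains all sufficiently small caps.

Take any $\varepsilon$ so small that, for each $k$ with $g_k\ne0$, the derivative $\partial_k\Phi$ has the strict sign of $g_k$ throughout $C_\varepsilon$. If $\lambda^{i+1}\in C_\varepsilon$, then (5) gives $g\cdot\lambda^i\le g\cdot\lambda^{i+1}$. Choose $i_0$ with $\Phi(\lambda^{i_0})\ge\Phi(\lambda^\star)-\varepsilon$. Then for all $i\ge i_0$,

$$\lambda^{i+1}\in C_\varepsilon\ \Longrightarrow\ \lambda^i\in C_\varepsilon.$$

Since $\lambda^\star$ is a limit point, $C_\varepsilon$ contains arbitrarily late iterates. By backward induction it contains every $\lambda^i$ with $i\ge i_0$. As $\varepsilon$ was arbitrarily small, $\lambda^i\to\lambda^\star$. □

**Lemma 3:** *The limit $\lambda^\star$ is the unique maximizer of $\Phi$.*

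*Proof:* Fix $k$, and let $i$ run through the infinitely many iterations that select it.

If $\lambda_k^\star>0$, then (4) is eventually an equality, and

$$\left|\frac{u_i}{v_i}-1\right|\le\frac{|\lambda_k^i-\lambda_k^{i+1}|}{\lambda_k^{i+1}}\to0.$$

Thus $\partial_k\Phi(\lambda^\star)=0$.

If $\lambda_k^\star=0$, then infinitely many of these iterations fail to increase the pixel, since otherwise its limit would be positive. For those iterations $u_i\ge v_i$, so (4) gives $e_k(\lambda^i)\le c_k(\lambda^{i+1})$. Thus $\partial_k\Phi(\lambda^\star)\le0$.

It follows that $\nabla\Phi(\lambda^\star)\cdot(\lambda-\lambda^\star)\le0$ for all $\lambda\ge0$. By (3), $\Phi(\lambda)<\Phi(\lambda^\star)$ for every other $\lambda\in D$. □

**Theorem 1:** *Let $P$ be continuously differentiable, let $\lambda^0\in D$, and let Assumptions 1 and 2 hold. Then every sequence generated by (1) under Conditions 1–3 converges to the unique nonnegative maximizer of $\Phi$. In particular, for any order that selects every pixel infinitely often, this holds for*

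*(a) PML-SAGE-5 and PML-SAGE-6, when their shifts are positive;*

*(b) PML-SAGE-4, when all pixels of $\lambda^0$ are positive.*

*Proof:* Lemmas 1–3 give the first assertion. For (a) and (b) we check Conditions 2 and 3.

- Since $\bar y_n(\lambda^i)\ge a_{nk}\lambda_k^i+r_n$, the shifts in (2) are listed in nondecreasing order. The last satisfies Condition 2 by its definition, so all three do.
- In case (a), Condition 3 is immediate.
- In case (b), suppose $a_{nk}y_n>0$ for some $n$. Then $e_k>0$, so (1) equals $-\infty$ at $t=0$ whenever $\lambda_k^i>0$. Pixel $k$ therefore stays positive, which is Condition 3.
- For any other pixel in case (b), $e_k\equiv0$, so (1) does not depend on the shift. We may take $z^i=1$ there, and both conditions hold. □

### C. Remarks

*Remark 1:* Assumption 2 holds if $P$ is bounded below, because the log-likelihood is at most a constant minus $\frac12\sum_ka_{\cdot k}\lambda_k$. It also follows from Assumption 1 whenever a maximizer exists. Indeed, if the closed convex set $\mathcal S$ were unbounded, it would contain a ray starting at the maximizer. On that ray $\Phi$ would be concave and bounded below, hence nondecreasing, which contradicts uniqueness of the maximizer.

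*Remark 2:* Theorem 1 therefore contains [1, Theorem 1]. It drops the curvature hypothesis (Condition 5′ of [1]) and the cyclic order. The shifts may vary arbitrarily within Conditions 2 and 3, and may tend to zero.

*Remark 3:* The theorem in [1] names PML-SAGE-4 but assumes positive shifts, and leaves zero shifts to a comment. The positivity required in (b) cannot simply be omitted. Take one pixel and one detector, with $a=r=1$, $y=2$ and $P(\lambda)=\lambda^2/2$. Then PML-SAGE-4 never leaves $\lambda=0$, although $\Phi'(0)=1$.

## IV. DISCUSSION

To obtain part (a) by the sweep argument of [8], one first verifies four properties of the surrogate (1). It must minorize $\Phi$ up to a constant, have the matching derivative, depend continuously on the current image, and have a unique maximizer. One then extracts subsequences, proves that the iterates of a whole sweep share a limit, and passes to the limit in each M-step. This still leaves part (b), because with zero shift the surrogate is singular at the boundary. The traditional remedy there is to count limit points and apply Ostrowski's theorem.

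In Section III, the monotonicity of $w/(w+b)$ replaces all four properties of the surrogate, and it also yields the ascent of $\Phi$. One backward induction replaces the step-length estimate, the comparison across a sweep, the count of limit points, and the connectedness theorem. The whole sequence is known to converge before optimality is considered, so the order of the pixels plays no role, and positive and zero shifts are treated together.

The argument gives no rate of convergence, and it relies on strict concavity to make the caps shrink. Lemma 1 is also specific to single-pixel updates. For blocks of pixels the caps can be used in a different way, as the Appendix shows.

## V. APPENDIX: GENERAL INDEX SETS

Fessler and Hero reach their theorem through a statement about abstract block surrogates [1, Appendix I]. Section III does not need that statement, but we prove it here, in a somewhat stronger form, for completeness. The limit taken in the surrogate inequality is the standard one [7, 8]. Waiting for the first update of a nonoptimal coordinate is a device from the theory of free-steering relaxation; see [13, 15] for that theory.

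Let $\Phi$ now be any strictly concave, differentiable, real function on $[0,\infty)^p$ whose level set $\mathcal S=\{\theta:\Phi(\theta)\ge\Phi(\theta^0)\}$ is bounded. Iteration $i$ changes only the coordinates in an index set $S^i$, using a surrogate $\phi^i$.

**Condition A:** The block $\theta^{i+1}_{S^i}$ maximizes $\phi^i(w;\theta^i)$ over $w\ge0$, and for all $w\ge0$,

$$\Phi(w,\theta^i_{-S^i})-\Phi(\theta^i)\ge\phi^i(w;\theta^i)-\phi^i(\theta^i_{S^i};\theta^i).$$

**Condition B:** For each $k$ there is an infinite set $\mathcal I_k$ of iterations in which only finitely many different pairs $(S,\phi)$ are used. For each such pair, $k\in S$ and $\phi$ is jointly continuous. Moreover, for every $\theta$, the derivative of $\phi(w;\theta)$ in $w_k$ at $w=\theta_S$ equals $\partial_k\Phi(\theta)$.

**Condition C:** For each $k$, with $\nu_k(i)=\min\{j\in\mathcal I_k:j\ge i\}$,

$$\max_{i\le j\le\nu_k(i)}|\theta_k^j-\theta_k^i|\to0\quad\text{as }i\to\infty.$$

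**Theorem 2:** *For such an objective, Conditions A–C imply that $\{\theta^i\}$ converges to the unique maximizer of $\Phi$.*

*Proof:* By Condition A, $\Phi(\theta^i)$ is nondecreasing, so the iterates lie in the compact set $\mathcal S$. It suffices to show that every limit point $\theta^\star$ is the maximizer. Note that $\Phi(\theta^i)\to\Phi(\theta^\star)$. Put $g=\nabla\Phi(\theta^\star)$ and

$$V=\{k:\ g_k(t-\theta_k^\star)>0\text{ for some }t\ge0\}.$$

If $V$ is empty, (3) finishes the proof. Otherwise take $\theta^{i_m}\to\theta^\star$ and let $j_m=\min_{k\in V}\nu_k(i_m)$. By Condition C,

$$g\cdot(\theta^{j_m}-\theta^\star)\le\sum_{k\in V}g_k(\theta_k^{j_m}-\theta_k^\star)\to0.$$

So $\theta^{j_m}$ eventually lies in each cap (6) about $\theta^\star$. These caps shrink to $\theta^\star$ as before, and hence $\theta^{j_m}\to\theta^\star$.

Pass to a subsequence on which all $j_m$ belong to one $\mathcal I_k$ with $k\in V$ and use one pair $(S,\phi)$. By Condition B, a small feasible change in coordinate $k$ gives a $w\ge0$ with $\phi(w;\theta^\star)>\phi(\theta_S^\star;\theta^\star)$. By Condition A,

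$$\Phi(\theta^{j_m+1})-\Phi(\theta^{j_m})\ge\phi(w;\theta^{j_m})-\phi(\theta_S^{j_m};\theta^{j_m}).$$

The left side tends to zero and the right side has a positive limit, a contradiction. □

*Remark 4:* Suppose that only finitely many pairs $(S,\phi)$ are ever used, each continuous and with matching derivatives, and that every coordinate is updated infinitely often. Take $\mathcal I_k=\{i:k\in S^i\}$. The maximum in Condition C is then zero. Condition A thus gives convergence without concavity of the surrogates, uniqueness of their maximizers, or a bound on the gaps between updates.

*Remark 5:* The hypotheses of [1, Appendix I] allow infinitely many surrogates, and they imply ours as follows.

- Each surrogate there is concave and satisfies the inequality in Condition A, and each update satisfies its Karush-Kuhn-Tucker conditions. This gives Condition A.
- The surrogates are jointly continuous with matching derivatives, and each $k$ is updated by one fixed pair on a set $\mathcal I_k$ with bounded gaps. This gives Condition B.
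- On $\mathcal S$, the Hessians of the surrogates in their first argument are at most $-2\gamma I$, for some $\gamma>0$ independent of $i$. The segment from $\theta^{i+1}$ to $\theta^i$ lies in $\mathcal S$. Expand $\phi^i$ along it about the maximizer, where the linear term is nonpositive. With Condition A this gives
$$\gamma\|\theta^{i+1}-\theta^i\|^2\le\Phi(\theta^{i+1})-\Phi(\theta^i)\to0.$$
Since $\nu_k(i)-i$ is bounded, Condition C follows.

The last estimate is the usual one, as in [1, 7]. We need it only to cover infinite families of abstract surrogates.
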